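# Listing Cliques of Every Constant Size with Bounded Memory in Distributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Network switches have little fast memory, whereas the fastest CONGEST algorithms for listing cliques store a superlinear number of edges at a node. Ben Basat et al. (SPAA 2025) studied this conflict in the $\mu$-CONGEST model, where each node has $\mu$ words of memory and $\mu$ is at least the maximum degree. For $\mu\le n^{4/3}$ they list triangles in $n^{1+o(1)}/\sqrt\mu$ rounds, and they leave larger cliques open.

We answer their question for every constant clique size $k\ge3$. Given an upper bound $m$ on the number of edges, our randomized algorithm lists all $k$-cliques in $\widetilde O(n^{1-2/k}+(m/\mu)^{k/2-1})$ rounds. Together with a lower bound for sparse random graphs, this determines the worst-case complexity up to polylogarithmic factors whenever $\mu\ge n^{1-1/(2k-2)}\log n$.

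For $n\le\mu\le n^{2-2/k}/\log^c n$, with $c$ a sufficiently large constant, we determine the randomized complexity up to a constant factor. It is
$$\Theta\left(\frac{n^{k-2}}{\mu^{k/2-1}\log^{k/2}n}\right).$$
The algorithm behind this bound stores the graph in erasure-coded form, so that the listing nodes can retrieve the edges they need from their own neighbors.

## 1 Introduction

A distributed algorithm that runs on programmable switches must respect both the bandwidth of the links and the memory on the chips. The CONGEST model accounts only for bandwidth. Ben Basat, Censor-Hillel, Chang, Han, Leitersdorf and Schwartzman [1] added a memory bound and showed that, for clique listing, less memory provably costs more rounds. Their algorithm for general networks handles triangles. In this paper we handle cliques of every constant size, and we also improve the bound for triangles.

**The $\mu$-CONGEST model.** The network is an $n$-node graph $G$ with $O(\log n)$-bit identifiers and maximum degree $\Delta$. In each synchronous round, an edge carries $O(\log n)$ bits in each direction. A node has $O(\mu)$ words of $\Theta(\log n)$ bits, which must hold its input, its incoming messages and its workspace. Output is written to a stream and occupies no memory. As in [1], we assume $\mu\ge\Delta$ throughout. The nodes know $n$ and $\mu$ and have private random bits.

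The clique size $k\ge3$ is a constant, and logarithms are binary. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$. "W.h.p." means with probability $1-n^{-c}$ for any desired constant $c$.

**Related work.** With unlimited memory, $k$-cliques can be listed in $\widetilde O(n^{1-2/k})$ rounds. This is due to Chang, Pettie, Saranurak and Zhang [5] for $k=3$, and to Censor-Hillel, Chang, Le Gall and Leitersdorf [3] for $k\ge4$. It was later achieved deterministically [4], and it is optimal up to polylogarithmic factors [11, 15]. These algorithms descend from the partitioning scheme of Dolev, Lenzen and Peled [7].

Tradeoffs between memory and data movement of a similar form are known for subgraph enumeration in external memory [6, 17], where there is no network topology to respect. For recent work on other problems with limited memory per node, see Elkin and Goldenfeld [10].

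### 1.1 Our Contributions

**Background.** In *$k$-clique listing*, every $k$-clique of $G$ must be output by at least one node, and nothing else may be output. The paper [1] gives a lower bound of the form $n^{k-2}/\mu^{k/2-1}$ and an algorithm with that complexity when all-to-all communication is available. In general networks it achieves $n^{1+o(1)}/\sqrt\mu$ for $k=3$ and $\mu\le n^{4/3}$. Its Section 4 leaves open whether the lower bound can be met for $k\ge4$.

**Our results.** We begin with a lower bound that covers sparse graphs and keeps track of logarithmic factors.

**Theorem 1.1.** *Let $0<p\le1/2$ and*
$$\max\{2np,\;p^{-(2k-3)}\log^2n\}\le\mu\le pn^{2-2/k}/\log^2n.$$
*Every $\mu$-CONGEST algorithm that lists the $k$-cliques with probability at least $2/3$ in all $n$-node graphs of maximum degree at most $2np$ needs*
$$\Omega\left(\Big(\frac{pn^2}{\mu}\Big)^{k/2-1}\Big(\frac{\log(1/p)}{\log n}\Big)^{k/2}\right)\text{ rounds.}$$

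Our main algorithm matches this bound up to polylogarithmic factors.

**Theorem 1.2.** *Let $\mu\ge\Delta$, and suppose that the nodes know an upper bound $m$ on the number of edges. All $k$-cliques can be listed in $\widetilde O\big(n^{1-2/k}+(m/\mu)^{k/2-1}\big)$ rounds of $\mu$-CONGEST, w.h.p.*

The choice $m=n^2$ is always available. It gives $\widetilde O(n^{k-2}/\mu^{k/2-1})$ rounds for all $\Delta\le\mu\le n^{2-2/k}$, which answers the question of [1]. For triangles, it replaces the factor $n^{o(1)}$ by a polylogarithmic one. (For $k=3$, the dependence on $m$ is implicit in [1, Appendix B], up to that $n^{o(1)}$ factor.)

With at least linear memory, we can go further.

**Theorem 1.3.** *Let $T^*=n^{k-2}/(\mu^{k/2-1}\log^{k/2}n)$. For $n\le\mu\le n^{2-2/k}$, all $k$-cliques can be listed in $O(T^*)+\widetilde O(n^{1-2/k})$ rounds of $\mu$-CONGEST, w.h.p. There is a constant $c=c(k)$ such that the randomized round complexity is $\Theta(T^*)$ whenever $n\le\mu\le n^{2-2/k}/\log^cn$.*

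For example, with $\mu=n$ the complexity is $\Theta(\sqrt n/\log^{3/2}n)$ for triangles and $\Theta(n/\log^2n)$ for $4$-cliques. Just below linear memory, the tradeoff is flat up to polylogarithmic factors.

**Corollary 1.4.** *For $\mu\ge n^{1-1/(2k-2)}\log n$, the randomized round complexity of $k$-clique listing on $n$-node graphs with $\Delta\le\mu$ is*
$$\widetilde\Theta\left(\min\{n,\;n^2/\mu\}^{k/2-1}+n^{1-2/k}\right).$$

Some of our upper bounds are smaller than the expression $\Omega(n^{k-2}/\mu^{k/2-1})$ stated in [1, Theorem 1.1]. The proof of that theorem uses $G(n,1/2)$, which satisfies $\Delta\le\mu$ only for $\mu=\Omega(n)$, and it compares $\mu$ with an entropy measured in bits. That bound should therefore be read for $\mu=\Omega(n)$ and up to polylogarithmic factors. We do not rely on it.

### 1.2 Technical Overview

**The lower bound.** We use the time windows of [1], during which a node sees $O(\mu\log n)$ bits. As in [15], this limits the number of edges that the node can vouch for. To reach sparse graphs, we show that small edge sets in $G(n,p)$ contain far fewer cliques than the extremal bound permits.

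**Larger cliques.** We work in the clusters of an expander decomposition. For $k\ge4$, a clique with an edge in a cluster can have other edges entirely outside it. We obtain those edges using the heavy and light nodes of Eden et al. [8] and the deferral of bad edges from [3]. We also take from [3] the idea of partitioning the cluster and the rest of the graph into different numbers of parts, and from [1] the idea of letting one degree class do the listing.

The new difficulty is that the outside edges may not fit in the combined memory of the cluster. We import them repeatedly, in *epochs*, and keep only a part each time. We choose the epochs so that this part fits in the cluster and still supplies enough listing work to pay for the import.

**Routing.** The memory-bounded routing used for triangles in [1] loses a factor $2^{O(\sqrt{\log n})}$. Our listing nodes have polynomially large degrees, so a routing hierarchy [12] of constant depth suffices, as in [5]. We adapt the pairing step of Ghaffari and Li [13] so that routes are generated on demand and then forgotten. The overhead is polylogarithmic, and a node $v$ needs only $O(\deg v)+\widetilde O(1)$ words.

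**Coded caching.** To lose only a constant factor, we remove routing from the main loop. We compress the edge sets and spread them over the cluster with a Reed–Solomon code, as in Rabin's information dispersal [18]. Any sufficiently large set of the storing nodes can then reconstruct any of these edge sets. In this way one cache serves all listing nodes at once, each through its own neighbors. Uncoded caching at the neighbors of a single node was used in [1] to simulate streaming algorithms.

### 1.3 The roadmap of the paper

Section 2 proves the lower bound, develops our tools, and proves Theorem 1.2 and Corollary 1.4. Section 3 proves Theorem 1.3, and Section 4 lists open questions. The routing lemma is proved in Appendix A. Apart from BFS-tree primitives, the only distributed algorithm used as a black box is the expander decomposition of Lemma 2.3.

## 2 Clique Listing in $\mu$-CONGEST

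We often use the following form of the Chernoff bound. If $X$ is a sum of independent random variables with values in $[0,y]$, then
$$X\le2\,\mathbb E[X]+O(y\log n)\quad\text{w.h.p.}\tag{1}$$

### 2.1 The Lower Bound

**Lemma 2.1.** *If $p^{2k-3}s\ge\log^2n$, then with probability $1-o(1)$ every set of at most $s$ edges of $G(n,p)$ contains $O(s^{k/2}p^{k(k-2)/2})$ cliques of size $k$.*

*Proof.* For a suitable constant $c$, a fixed set of $y$ nodes spans more than $py^2+cy\log n$ edges with probability at most $n^{-3y}$. By a union bound, we may assume that no set does.

Then every subgraph on at most $y$ nodes has a node of degree at most $f(y)=2py+2c\log n$. Repeatedly removing such a node gives an acyclic orientation with out-degrees at most $f(y)$. Charge each clique to its first node. By induction on $i$, a set of $y$ nodes contains at most $y\,f(y)\,f^{(2)}(y)\cdots f^{(i-1)}(y)$ cliques of size $i$, where $f^{(i)}$ is the $i$-th iterate of $f$.

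Let $E'$ be a nonempty set of at most $s$ edges, and let $x$ be its degeneracy. It has a subgraph of minimum degree $x$ on at most $2s/x$ nodes, so $x\le f(2s/x)$. Hence $x=O(\sqrt{ps}+\log n)$. The hypothesis says that $p^{k-2}\sqrt{ps}\ge\log n$, and so $f^{(i)}(x)=O(p^i\sqrt{ps})$ for $0\le i\le k-2$.

Orient $E'$ acyclically with out-degrees $y_v\le x$. Counting $(k-1)$-cliques in the out-neighborhoods bounds the number of $k$-cliques in $E'$ by
$$\sum_v y_v\prod_{i=1}^{k-2}f^{(i)}(x)=O\Big(s\,(ps)^{(k-2)/2}p^{(k-1)(k-2)/2}\Big)=O\big(s^{k/2}p^{k(k-2)/2}\big).\qquad\square$$

*Proof of Theorem 1.1.* Let the algorithm take $T$ rounds. We may assume $T\le n^k$. The hypotheses give $p\ge n^{-2/(2k-3)}$, which is polynomially larger than the threshold $n^{-2/(k-1)}$ for $k$-cliques. With probability $1-o(1)$, the graph $G=G(n,p)$ therefore has $\Omega(n^kp^{k(k-1)/2})$ such cliques [2, Section 4.4] and maximum degree at most $2np$. By averaging, fix the random bits of every node in every round so that the algorithm succeeds on $G$ with probability at least $2/3-o(1)$.

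Cut time into windows of $w=\lfloor\mu/(2np)\rfloor\ge1$ rounds. The *view* of a node in a window consists of its identifier and neighbor list, the window number, its memory at the start of the window, and the messages it receives during the window. Over all graphs of maximum degree at most $2np$, there are $2^{O(\mu\log n)}$ possible views.

A view determines the node's output in that window. It therefore determines the set $E'$ of node pairs covered by this output, and $\Pr[E'\subseteq E(G)]=p^{|E'|}$. Put
$$s=c_1\mu\log n/\log(1/p)$$
for a large constant $c_1$. By a union bound, with probability $1-o(1)$ no view has both $|E'|>s$ and $E'\subseteq E(G)$. Since $s\ge\mu$, Lemma 2.1 applies as well.

Fix a graph for which all these events hold and the algorithm succeeds. In one window, a node outputs $O(s^{k/2}p^{k(k-2)/2})$ distinct cliques. Comparing with the total number of cliques gives
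$$\lceil T/w\rceil=\Omega\big(n^{k-1}(p/s)^{k/2}\big).$$
The upper bound on $\mu$ makes the right-hand side tend to infinity, so the ceiling can be dropped. Thus
$$T=\Omega\Big(\frac{\mu}{np}\,n^{k-1}(p/s)^{k/2}\Big)=\Omega\big((pn^2/\mu)^{k/2-1}(\mu/s)^{k/2}\big).\qquad\square$$

### 2.2 Tools for Clique Listing

Our algorithms maintain a subgraph $H$, initially $G$. An edge is deleted only after all $k$-cliques of the current $H$ containing it have been output. Once $H$ has no edges, the listing is complete.

From now on, degrees and neighbors refer to $H$, and isolated nodes are disregarded. We write $\operatorname{vol}(S)=\sum_{v\in S}\deg v$, and $\deg_S(v)$ for the number of neighbors of $v$ in $S$.

**Lemma 2.2.** *For $\delta\ge1$, all nodes of degree at most $\delta$ can list the $k$-cliques containing them in $O(\delta+\delta^{k-1}/\mu^{k/2-1})$ rounds, with $O(\mu)$ words per node.*

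*Proof.* Put $s=\lfloor\min\{\delta,\sqrt\mu\}\rfloor$. Each such node splits its neighbors into $O(\delta/s)$ groups of size at most $s$ and goes through all $(k-1)$-tuples of groups. For a tuple with union $U$, it announces the members of $U$, one per round, to all of $U$. Each recipient replies whether it is adjacent to the announced node. This reveals $H[U]$ in $O(s)$ rounds using $O(s^2)$ words. The total time is $O(s(\delta/s)^{k-1})$. Replying takes $O(1)$ words per incident edge. $\square$

**Expander decomposition and routing.** We use the memory-bounded version from [1] of the decomposition in [5].

**Lemma 2.3** ([1, Lemma A.3], with $\epsilon=1/8$ and $\alpha=\log n$)**.** *There is $\phi=1/\operatorname{polylog}n$ for which the following holds w.h.p. In $\widetilde O(n^{0.01})$ rounds, with $O(\deg v+\log n)$ words at each node $v$, the nodes of $H$ can be partitioned into clusters such that at most $|E(H)|/8$ edges join different clusters, and*
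$$|E(S,C\setminus S)|\ge\phi\min\{\operatorname{vol}(S),\operatorname{vol}(C\setminus S)\}$$
*for every cluster $C$ and every $S\subseteq C$.*

A cluster has diameter $\widetilde O(1)$. It can therefore compute sums and prefix sums over a BFS tree in $\widetilde O(1)$ rounds, with $O(\deg v)$ words at node $v$. All cluster parameters and numberings below are computed this way.

A *team of rate $D$* in $C$ consists of $N$ virtual processors, called *workers* and numbered $1,\dots,N$. Each worker is hosted by a node of $C$ and exclusively owns $D$ of that node's ports in $H$. We require $D=n^{\Omega(1)}$ and $ND=\widetilde\Omega(\operatorname{vol}(C))$. A *token* is a message of $O(1)$ words.

**Lemma 2.4.** *Given a team, the following can be done w.h.p. using only edges inside $C$.*

*(a) If each $v\in C$ holds $O(\deg v)$ tokens, they can be sent to independent uniformly random workers in $\widetilde O(1)$ rounds. The joint distribution is accurate up to any desired inverse-polynomial total variation error.*

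*(b) If each worker is the source and the destination of at most $y\le\operatorname{poly}(n)$ tokens, they can be delivered in $\widetilde O(1+y/D)$ rounds.*

*Apart from tokens waiting at their sources or stored at their destinations, node $v$ uses $O(\deg v)+\widetilde O(1)$ words.*

The proof is in Appendix A. We absorb the total variation errors into the failure probability.

**Phases.** Call $H$ a *$(\nu,d)$-instance* if it has at most $\nu$ nodes and at most $\nu d$ edges, where the parameters are known to all nodes and satisfy
$$1\le\nu\le n,\qquad d=n^{\Omega(1)},\qquad \nu^{1-2/k}/4\le d\le\mu.\tag{2}$$
All degrees are then at most $\Gamma=\min\{\mu,\nu\}$.

A *phase* on such an instance starts by applying Lemma 2.3. Let $m_C$ be the number of edges inside a cluster $C$. Call $C$ *active* if
$$m_C\ge d|C|/16\qquad\text{and}\qquad\operatorname{vol}(C)\le4m_C.$$
An active cluster satisfies
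$$m_C\ge d^2/128,\qquad \deg v\le4|C|/\phi\quad\text{for all }v\in C.\tag{3}$$
The first inequality follows from $m_C\le|C|^2/2$, which forces $|C|\ge d/8$. For the second, apply Lemma 2.3 to $S=\{v\}$ and use $\operatorname{vol}(C\setminus\{v\})\ge m_C\ge(\deg v)/4$.

Let $L=\lceil4\sqrt\nu\rceil$. A node $u\notin C$ with a neighbor in $C$ is *heavy* for $C$ if $\deg u\le L\deg_C(u)$, and *light* otherwise. For $k\ge4$, a node of $C$ is *bad* if it has more than $L$ light neighbors, and *good* otherwise. For $k=3$, all nodes are good. These classifications take $O(1)$ rounds.

A *target edge* is an edge inside an active cluster with at least one good endpoint. The phase will list all cliques containing a target edge and then delete the target edges.

**Lemma 2.5.** *At most $\nu d/2$ edges are not target edges.*

*Proof.* At most $\nu d/8$ edges join different clusters. Clusters with $m_C<d|C|/16$ contain at most $\nu d/16$ edges in total. A cluster with $\operatorname{vol}(C)>4m_C$ has more than $2m_C$ boundary edges. The boundary sizes sum to at most $\nu d/4$, so such clusters contain at most $\nu d/8$ edges.

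An active cluster $C$ has at most $\sum_u(\deg u)/L\le2\nu d/L$ edges to light nodes. It thus has at most $2\nu d/L^2\le d/8$ bad nodes, and they span at most $d|C|/16$ edges. Over all clusters this is at most $\nu d/16$. The four contributions sum to less than $\nu d/2$. $\square$

**Reporting edges.** Fix an active cluster $C$. In step $0$, each node of $C$ *reports* its incident edges, meaning that it makes them available for processing. If $k\ge4$, there are further steps $s=1,\dots,L$.

1. Each heavy node divides its incident edges among its neighbors in $C$ by a fixed rule, at most $L$ to each. In step $s$, each of these neighbors requests and reports the $s$-th edge of its share, if there is one.
2. A good node with light neighbors $u_1,\dots,u_t$ sends the identifier $u_s$ to $u_{s+1},\dots,u_t$, if $s<t$. It reports every edge $\{u_s,u_{s'}\}$ that they confirm.

A step takes $O(1)$ rounds even if all clusters run at once, because an edge serves at most two clusters. Node $v$ reports at most $\deg v$ edges per step. Requests are answered from adjacency lists, so the procedure can be paused or repeated at will.

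Let $F$ be the multiset of reported edges. No node stores $F$ as a whole.

**Lemma 2.6.** *Every $k$-clique containing a target edge of $C$ has all its edges in $F$. Counting multiplicities, each node $u$ has degree at most $3\deg u$ in $F$. Edges meeting $C$ have multiplicity at most $2$, and all edges have multiplicity $O(\sqrt\Gamma)$.*

*Proof.* Edges meeting $C$ are reported in step $0$, which covers the case $k=3$. For $k\ge4$, the clique contains a good node $v$, and its nodes outside $C$ are neighbors of $v$. An edge between two of them is reported by rule 1 if an endpoint is heavy, and by $v$ under rule 2 otherwise.

Step $0$ and rule 1 together report an edge at most once on behalf of each endpoint. Rule 2 concerns only edges between light nodes. At a light node $u$ it contributes at most $L\deg_C(u)<\deg u$ reports. It contributes at most $\deg_C(u)<\Gamma/L\le\sqrt\Gamma$ reports of any one edge at $u$. $\square$

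**Blocks and tasks.** Fix a parameter $B\ge1$. Let $a\ge1$ be the least power of two with $a^2\ge m_C/B$. For $k\ge4$, let $b\ge1$ be the least power of two with $b^2\ge\nu d/B$. For $k=3$, let $b=a$. In either case $a\le b$. Set
$$(V_i,b_i)=(C,a)\ \text{ for }i=1,2,\qquad (V_i,b_i)=(V(H),b)\ \text{ for }i=3,\dots,k.$$

After the decomposition, every node $u$ draws $k$ independent random strings of $O(\log n)$ bits and tells them to its neighbors. The strings accompany its identifier in all messages. For the cluster $C$, the first $\log b_i$ bits of the $i$-th string define a label $x_i(u)\in[b_i]$.

For $i<j$, let $R_{ij}$ be the multiset of pairs $(u,u')\in V_i\times V_j$ with $\{u,u'\}\in F$, with multiplicities as in $F$. The *block* $R_{ij}(\alpha,\alpha')$ consists of the pairs with $x_i(u)=\alpha$ and $x_j(u')=\alpha'$.

A *task* is a tuple $(\alpha_1,\dots,\alpha_k)\in[b_1]\times\dots\times[b_k]$. To *solve* it is to output every set $\{u_1,\dots,u_k\}$ such that $(u_i,u_j)\in R_{ij}(\alpha_i,\alpha_j)$ for all $i<j$. Given these $\binom k2$ blocks, nested loops do this with $O(1)$ additional words.

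Every set output in this way is a clique. Conversely, by Lemma 2.6, a clique $\{u_1,\dots,u_k\}$ with target edge $\{u_1,u_2\}$ in $C$ is output by the task $(x_1(u_1),\dots,x_k(u_k))$. So a phase only has to solve all tasks of all active clusters.

**Lemma 2.7.** *W.h.p., every block has size $O(B)+\widetilde O(\Gamma/d+\sqrt\Gamma)$.*

*Proof.* Fix a block $R_{ij}(\alpha,\alpha')$. Let $\Delta_i$ be the largest number of pairs in $R_{ij}$ with a common second entry, and $\Delta_j$ the largest number with a common first entry. Let $\sigma=O(\sqrt\Gamma)$ bound the multiplicities.

First expose the labels $x_j$. By (1), at most $2|R_{ij}|/b_j+O(\Delta_i\log n)$ pairs have second label $\alpha'$, and at most $2\Delta_j/b_j+O(\sigma\log n)$ of them share a first entry. Now expose the independent labels $x_i$. By (1) again, the block has size at most
$$\frac{4|R_{ij}|}{b_ib_j}+\widetilde O\Big(\frac{\Delta_i}{b_i}+\frac{\Delta_j}{b_j}+\sigma\Big).$$
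Lemma 2.6 gives $|R_{ij}|\le3\operatorname{vol}(V_i)$. This is at most $12m_C$ for $i\le2$ and at most $6\nu d$ otherwise, so the first term is $O(B)$.

For $s\in\{i,j\}$ we have $\Delta_s\le3\Gamma$. There are two cases.

- If $s\le2$, then $\Delta_s\le2|C|$ by Lemma 2.6. If $s=k=3$, the other entry lies in $C$, and $\Delta_s=\widetilde O(|C|)$ by (3). Either way, $\Delta_s^2=\widetilde O(|C|\Gamma)$ and $b_s^2=a^2\ge d|C|/(16B)$.
- Otherwise, $\Delta_s^2\le9\nu\Gamma$ and $b_s^2\ge\nu d/B$.

In both cases $\Delta_s/b_s=\widetilde O(\sqrt{B\Gamma/d})$. Finally, $\lambda\sqrt{B\Gamma/d}\le B+\lambda^2\Gamma/d$ for every $\lambda$, in particular for the hidden polylogarithmic factor. $\square$

**Lemma 2.8.** *Let a team of rate $D$ be given, and suppose that all blocks have size at most $B'=n^{\Omega(1)}$. Assign some of the blocks to workers, called their homes, at most $t$ to each worker, by a rule that any node of $C$ can evaluate with $O(1)$ words. Then w.h.p. the homes can learn their blocks in $\widetilde O(\nu^{1-2/k}+tB'/D)$ rounds, using $O(tB')$ words per worker and $O(\mu)$ further words per node.*

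*Proof.* Run the reporting procedure. It has one step if $k=3$, and $O(\sqrt\nu)=O(\nu^{1-2/k})$ steps otherwise. After each step, turn each reported edge into its $O(1)$ block entries. Discard the entries of unassigned blocks and send the others to random workers by Lemma 2.4(a).

At most $NtB'$ entries are sent in total, so by (1) each worker accumulates $O(tB')$ of them. Deliver them to their homes by Lemma 2.4(b). $\square$

### 2.3 The Upper Bound for All Clique Sizes

We first allow a polylogarithmic excess in memory and remove it at the end.

**Lemma 2.9.** *A phase on a $(\nu,d)$-instance can be completed w.h.p. in $\widetilde O(\nu^{1-2/k}+(\nu d/\mu)^{k/2-1})$ rounds after the decomposition, with $\widetilde O(\mu)$ words per node.*

*Proof.* Put $B=\min\{\mu,d\nu^{1-2/k}\}$. By (2), $d\le B\le4d^2$. Also $dB\ge\Gamma/16$. This is clear if $B=\mu$, and otherwise $dB\ge\nu^{3-6/k}/16\ge\nu/16$. Hence both $\Gamma/d$ and $\sqrt\Gamma$ are $O(B)$, and all blocks have size $\widetilde O(B)$ by Lemma 2.7.

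Fix an active cluster $C$. By (3), $B=O(m_C)$, so rounding $a$ and $b$ up costs only a constant factor:
$$a^2=O(m_C/B),\qquad b^{k-2}=O\big((\nu d/B)^{k/2-1}\big)=O\big(\nu^{1-2/k}+(\nu d/\mu)^{k/2-1}\big).\tag{4}$$

*The team.* The nodes of $C$ with degree below $d/16$ have total volume at most $m_C\le\operatorname{vol}(C)/2$. So for some power of two $D_0\ge d/32$, the nodes with degree in $[D_0,2D_0)$ have volume $\Omega(\operatorname{vol}(C)/\log n)$. Put $D=\min\{D_0,\lfloor B\rfloor\}$, and let each of these nodes host $\lfloor D_0/D\rfloor$ workers. This is a team, with $N=\widetilde\Omega(m_C/D)$.

We have $D\le B$, $D\le4|C|/\phi$ and $D=\Omega(d)$. These give, respectively,
$$N=\widetilde\Omega(a^2),\qquad N=\widetilde\Omega(d),\qquad B/D=O(\nu^{1-2/k}).\tag{5}$$
Each worker will use $\widetilde O(B)$ words, so its host uses $\widetilde O(\max\{B,D_0\})=\widetilde O(\mu)$ words for all its workers.

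*Epochs.* Let $r=b$ if $k=3$, and $r=\min\{b,\lceil\sqrt d\rceil\}$ otherwise. Split $[b]$ into $\lceil b/r\rceil$ intervals of length at most $r$. An epoch chooses one interval for each of the positions $3,\dots,k$ and solves all tasks consistent with this choice.

An epoch has at most $a^2r^{k-2}$ tasks. They involve $O(a^2+r^2)$ blocks, which is $\widetilde O(N)$ by (5). Assign these blocks to homes cyclically. By Lemma 2.8 and (5), loading them takes $\widetilde O(\nu^{1-2/k})$ rounds.

*Solving the tasks.* Process the tasks of the epoch in lexicographic order, in waves of one task per worker. For each block, list the workers that need it in the current wave in increasing order. This list depends only on the epoch and wave numbers, so any entry can be recomputed with $O(1)$ words.

The home sends the block to the first worker on the list. Then, for $s=0,1,\dots,\lceil\log N\rceil$, the worker in each position $z\le2^s$ forwards it to the worker in position $z+2^s$, if there is one. In each of these steps, a worker sends and receives $\widetilde O(1)$ blocks. By Lemma 2.4(b), a wave takes $\widetilde O(B/D)$ rounds. The workers then solve their tasks and discard the copies. Homes discard their blocks at the end of the epoch.

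*Analysis.* Since $a^2B=O(m_C)=\widetilde O(ND)$, an epoch takes
$$\widetilde O\Big(\nu^{1-2/k}+\Big\lceil\frac{a^2r^{k-2}}N\Big\rceil\frac BD\Big)=\widetilde O\big(\nu^{1-2/k}+r^{k-2}\big)$$
rounds. If $r=b$, there is just one epoch. Otherwise $k\ge4$ and $r^{k-2}\ge d\ge\nu^{1-2/k}/4$. In that case all epochs together take $\widetilde O((2b/r)^{k-2}r^{k-2})=\widetilde O(b^{k-2})$ rounds. In both cases (4) gives the claim. $\square$

*Proof of Theorem 1.2.* We may assume $n^{2/k}\le m\le n\min\{n,\mu\}$. Indeed, $G$ has at most $n\min\{n,\mu\}$ edges, and raising $m$ to $n^{2/k}$ adds at most $n^{1-2/k}$ to the claimed bound. Put
$$\delta=\min\{n^{1-2/k},\;m^{(k-2)/(2k-2)}\}=n^{\Omega(1)}.$$

*An algorithm with $\widetilde O(\mu)$ memory.* At the start of iteration $j=0,1,\dots$, the graph $H$ has at most $m_j=m/2^j$ edges. Apply Lemma 2.2 and delete the edges of all nodes of degree at most $\delta$. Since $\delta^{k-1}\le m^{k/2-1}$, this takes $O(n^{1-2/k}+(m/\mu)^{k/2-1})$ rounds.

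At most $\nu=\min\{n,2m_j/\delta\}$ nodes remain. If $\mu\le\delta$ or $\nu<1$, no edges remain and we stop. Otherwise let
$$d=m_j/\nu=\max\{m_j/n,\;\delta/2\}\le\mu.$$
We have $\nu^{1-2/k}\le2\delta\le4d$. The first inequality is clear if $\delta=n^{1-2/k}$, and otherwise it follows from $m/\delta=\delta^{k/(k-2)}$. So $H$ is a $(\nu,d)$-instance. Run a phase using Lemma 2.9. By Lemma 2.5, at most $m_{j+1}$ edges survive.

There are $O(\log n)$ iterations. Each is allotted a fixed number of rounds, which keeps the clusters synchronized. The total time is as claimed, and the memory is at most $\lambda\mu$ words for some fixed $\lambda=\operatorname{polylog}n$.

*Reducing the memory to $O(\mu)$.* If $\mu\le n^{1/(2k)}$, Lemma 2.2 with $\delta=\mu$ already lists all cliques in $O(n^{1/4})$ rounds. Otherwise, every node picks one of $q=\lceil2k\lambda\rceil$ colors at random and tells its neighbors.

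In the subgraph induced by any $k$ colors, a node has at most $\mu/(2\lambda)$ neighbors in expectation. So w.h.p. all these subgraphs have maximum degree at most $\mu'=\mu/\lambda$. Run the algorithm above on each of them in turn, with parameters $n$, $m$ and $\mu'$. Every $k$-clique lies in one of the $\binom qk$ subgraphs. The memory is now $O(\mu)$, and the time grows by a polylogarithmic factor. $\square$

*Proof of Corollary 1.4.* For the upper bound, use Theorem 1.2 with $m=n\min\{n,\mu\}$. For the lower bound, there are three ranges.

- If $n^{1-1/(2k-2)}\log n\le\mu\le n$, use Theorem 1.1 with $p=\mu/(2n)$. Its hypotheses become $\mu^{2k-2}\ge(2n)^{2k-3}\log^2n$ and $2\log^2n\le n^{1-2/k}$, which hold for large $n$.
- If $n\le\mu\le n^{2-2/k}/(2\log^2n)$, use Theorem 1.1 with $p=1/2$.
- For larger $\mu$, the claimed bound is $\widetilde\Omega(n^{1-2/k})$, which holds even with unlimited memory [11, 15]. $\square$

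## 3 A Constant-Factor Bound via Coded Caching

Throughout this section, $n\le\mu\le n^{2-2/k}$. Theorem 1.2 is fast enough once the number of edges has dropped to $n^2/\operatorname{polylog}n$. We therefore need a better implementation only for the first $O(\log\log n)$ phases.

**Lemma 3.1.** *Let $0\le j=O(\log\log n)$ and $d=n/2^j$. A phase on an $(n,d)$-instance can be completed w.h.p., with $O(\mu)$ words per node, in*
$$O\big((j+1)^{k/2}\,2^{-j(k/2-1)}\,T^*\big)+\widetilde O(n^{1-2/k})$$
*rounds. The constant in the first term does not depend on $j$.*

*Proof.* Fix an active cluster $C$ and set $B=\mu$. Since $\Gamma=n$ and $d=\widetilde\Omega(n)$, Lemma 2.7 shows that all blocks have size $O(\mu)$. By (3), $m_C\ge d^2/128\ge\mu$ for large $n$. Hence
$$a^2=\Theta(m_C/\mu),\qquad a=\widetilde\Omega(n^{1/k}),\qquad a^2\le b^2=O(nd/\mu)=O(d).\tag{6}$$

*Loading.* Let $W$ be the set of nodes of $C$ with degree at least $d/32$. The other nodes of $C$ meet at most $d|C|/32\le m_C/2$ edges. So $W$ spans at least $m_C/2$ edges, and $N=|W|\ge\sqrt{m_C}=\Omega(d)$.

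One worker at each node of $W$ gives a team of rate $D=\lfloor d/32\rfloor$. There are $O(b^2)=O(N)$ blocks in all. Lemma 2.8 brings them to homes, $O(1)$ to each, in $\widetilde O(n^{1-2/k}+\mu/d)=\widetilde O(n^{1-2/k})$ rounds and with $O(\mu)$ words per node.

*Compression.* A home removes the duplicates from its block. It represents the block by the list of first entries, the list of second entries, and a $0/1$ matrix indexed by the two lists.

W.h.p. every label class has $O(n/a)$ nodes. By (6), the lists take $O(\mu)$ bits, and the matrix has $O(n^2/a^2)=O(4^j\mu)$ entries, of which $O(\mu)$ are ones. Following Elias [9], cut the matrix into $O(\mu)$ segments of length $4^j$. For each segment, write the number of ones in unary, followed by their $2j$-bit offsets.

The whole block now takes $O((j+1)\mu)$ bits. Its pairs can be enumerated by scanning this string with $O(1)$ additional words, so tasks can be solved without decompressing.

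*Encoding.* Fix a prime $P$ with $n^4<P<2n^4$. Regard each compressed block, padded with zeros, as a polynomial of degree less than $K$ over $\mathbb F_P$, for a common value
$$K=\Theta\big((j+1)\mu/\log n\big).$$
Let $t=\lceil K/D\rceil$. Worker $z$ is to store the values of *every* block's polynomial at the points $(z-1)t+1,\dots,zt$. All $Nt<P$ points are distinct. By (6), a worker needs
$$O(b^2t)=O\Big(\frac{nd}{\mu}\Big(\frac Kd+1\Big)\Big)=O(n)$$
words for these values.

The values are distributed in $t$ steps. In each step, a home computes one value per worker for each of its blocks and sends them using Lemma 2.4(b). Every worker sends and receives $O(N)$ tokens, so a step takes $\widetilde O(1+N/D)=\widetilde O(1)$ rounds and $O(n)$ words. All steps together take $\widetilde O(\mu/n)=\widetilde O(n^{1-2/k})$ rounds.

*Retrieval.* Put $g=\lfloor\sqrt{\log n/(j+1)}\rfloor$, so that $1\le g\le a$ for large $n$. Cut each $[b_i]$ into $\lceil b_i/g\rceil$ intervals of length at most $g$. A *box* is a product of $k$ such intervals, one for each position. There are
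$$Q=O(a^2b^{k-2}/g^k)$$
boxes. The tasks in one box involve $O(g^2)$ blocks, whose compressed forms occupy $O(g^2K)=O(\mu)$ words.

Call $v\in W$ a *reader* if $y_v=\deg_W(v)\ge d/32$. To solve a box, a reader makes $K$ consecutive requests for each block of the box, and deals the whole sequence of requests cyclically to its $y_v$ neighbors in $W$. A neighbor receives at most $\lceil K/y_v\rceil\le t$ requests for any one block, so these requests can name different stored values.

The reader thus obtains $K$ distinct evaluations of each polynomial. It interpolates each in $O(K)$ words, solves the tasks of the box, and discards the data. With one request per edge per round, a box takes $O(1+\mu/y_v)=O(\mu/y_v)$ rounds. All readers can work simultaneously, since an edge is used only by its two endpoints.

*Analysis.* The degrees in $H[W]$ sum to at least $m_C$, and non-readers contribute at most $d|C|/32\le m_C/2$. So the sum $Y$ of $y_v$ over the readers is at least $m_C/2$. Using prefix sums, divide the boxes into consecutive ranges, giving at most $\lceil Qy_v/Y\rceil$ to reader $v$. By (6), every reader finishes within
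$$O\Big(\frac{Q\mu}{m_C}+\frac\mu d\Big)=O\Big(\frac{b^{k-2}}{g^k}\Big)+\widetilde O(n^{1-2/k})$$
rounds. Finally,
$$\frac{b^{k-2}}{g^k}=O\left(\Big(\frac{n^2}{2^j\mu}\Big)^{k/2-1}\Big(\frac{j+1}{\log n}\Big)^{k/2}\right),$$
which is the first term in the statement. $\square$

*Proof of Theorem 1.3.* Let $\log^{c_0}n$ bound the factor hidden in Theorem 1.2, and put $J=\lceil(2c_0+k)\log\log n\rceil$. Apply Lemma 3.1 for $j=0,\dots,J-1$. By Lemma 2.5 and induction, $H$ has at most $n^2/2^j$ edges before phase $j$, so it is an $(n,n/2^j)$-instance.

Since $k\ge3$, the series $\sum_j(j+1)^{k/2}2^{-j(k/2-1)}$ converges. These phases therefore take $O(T^*)+\widetilde O(n^{1-2/k})$ rounds in total. Now apply Theorem 1.2 to the remaining graph, with $m=n^2/2^J$. This takes at most
$$\log^{c_0}n\cdot\Big(n^{1-2/k}+2^{-J/2}(n^2/\mu)^{k/2-1}\Big)\le\widetilde O(n^{1-2/k})+T^*$$
rounds, which proves the upper bound.

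If $\mu\le n^{2-2/k}/\log^cn$, then $T^*\ge n^{1-2/k}(\log n)^{c(k/2-1)-k/2}$. For a large enough constant $c$, the upper bound is therefore $O(T^*)$. Theorem 1.1 with $p=1/2$ gives the matching bound $\Omega(T^*)$. $\square$

## 4 Discussion and future works

We do not determine the complexity for $\mu<n^{1-1/(2k-2)}\log n$. For polynomially smaller $\mu$, the hypothesis of Lemma 2.1 fails on random graphs of degree about $\mu$. For sufficiently small $\mu$, the local algorithm of Lemma 2.2 is faster than the worst-case bound from Theorem 1.2. It would be interesting to find the right dependence on $\Delta$ and $\mu$ in this range.

Our constant-factor result stops a polylogarithmic factor short of $\mu=n^{2-2/k}$, where the cost of building the cache takes over. Our algorithms also use randomness for the decomposition, the labels and the routing, and we do not know whether the same bounds hold deterministically. Finally, the case $\mu<\Delta$, raised in [1], is outside the scope of our theorems.

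## Appendix A: Distributed expander routing with bounded memory

### A.1 Sending tokens to random workers

*Proof of Lemma 2.4(a).* Consider the following walk on $C$. With probability $1/2$ it stays in place. Otherwise it picks a uniformly random incident edge of $H$ and crosses it if the other endpoint is in $C$. This walk is lazy and reversible, its stationary distribution is proportional to the degrees, and its conductance is at least $\phi/2$. It therefore comes within any fixed inverse-polynomial distance of stationarity in $\tau=O(\phi^{-2}\log n)$ steps [16].

A token walks for $\tau$ steps and then picks a uniformly random port of its current node. Up to the mixing error, this port is uniform among all $\operatorname{vol}(C)$ ports. If a worker owns the port, the token stops at that worker. Otherwise it tries again. An attempt succeeds with probability $ND/\operatorname{vol}(C)=\widetilde\Omega(1)$, and all workers are equally likely. Thus some $\ell=\widetilde O(1)$ steps suffice for all tokens w.h.p.

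Let each token independently join one of $\ell$ batches, and process the batches in turn. In a batch, the expected number of tokens starting at $v$ is $O((\deg v)/\ell)$. By stationarity, the same bound holds for the moving tokens after every step, and the expected number crossing a given edge in a step is $O(1)$.

The tokens are independent. By (1), each step has $O((\deg v)/\ell+\log n)$ moving tokens at $v$ and $O(\log n)$ tokens on an edge. Hence a batch takes $O(\ell\log n)$ rounds, and it involves $O(\deg v+\ell\log n)$ visits to $v$ in total. $\square$

### A.2 Sending tokens to specified workers

*Proof of Lemma 2.4(b).* Let $\beta=\lceil\sqrt D\rceil$. Define nested partitions $\mathcal P_0,\dots,\mathcal P_h$ of the workers into intervals, called *groups*. The partition $\mathcal P_0$ has one group. To pass to the next partition, split each group $S$ into $\min\{\beta,|S|\}$ groups whose sizes differ by at most one. Each of these has size at least $|S|/(2\beta)$. Since $N\le n^2$ and $D=n^{\Omega(1)}$, we reach singletons after $h=O(1)$ levels.

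Put $x_0=\lfloor D/\ell\rfloor$. We define a procedure $\mathrm{Place}(i,x)$ for integers $x$ with $x_0\le x\le3^{h-i}x_0$. Its input is a set of tokens, at most $x$ at each worker. Each token is addressed to a group of $\mathcal P_i$, and at most $x|S|$ tokens are addressed to any group $S$. Up to an inverse-polynomial total variation error, it guarantees the following.

- If $i=0$, the tokens end at independent uniformly random workers.
- If $i\ge1$, give each worker $2x$ *slots*. For each $S\in\mathcal P_i$, the tokens addressed to $S$ are placed by a uniformly random injection into the slots of $S$.

In both cases, the distribution of the destinations is invariant under permutations of the tokens addressed to $S$. Moreover, for a fixed set $A$ of these tokens, the number arriving at a given worker of $S$ is binomial or hypergeometric with mean $|A|/|S|$. Chernoff bounds apply to both distributions [14].

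*The recursion.* In $\mathrm{Place}(0,x)$, node $v$ starts with $O((\deg v)/\ell)$ tokens, so we use a single batch of the walks above. The procedure $\mathrm{Place}(i+1,x)$ has four steps.

1. Each worker creates one *ticket* for each of its $2x$ slots and addresses the tickets to its own group in $\mathcal P_i$.
2. Each input token is temporarily addressed to the parent of its target group. We call $\mathrm{Place}(i,3x)$ on the tokens and tickets together. This is a valid call, since there are at most $3x$ items at each worker and at most $3x|S|$ items for each $S\in\mathcal P_i$.
3. Each worker $z$, in its group $S\in\mathcal P_i$, considers every child $S'$ of $S$. It chooses a uniformly random injection from the tokens for $S'$ that it holds into the tickets from $S'$ that it holds.
4. Every token follows the route of its ticket backwards and occupies that ticket's slot.

*Correctness.* Fix $z$ and $S'$, and put $\eta=x|S'|/|S|\ge x_0/(2\beta)=n^{\Omega(1)}$. In expectation, $z$ receives at most $\eta$ tokens for $S'$ and exactly $2\eta$ tickets from $S'$. So w.h.p. all injections in step 3 exist.

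Now permute the tickets of $S'$. This preserves the distribution of the destinations in step 2, the event that step 3 succeeds for $S'$, and the rule used in step 3. These permutations act transitively on the injections from the tokens for $S'$ into the slots of $S'$. Conditioned on success for $S'$, the resulting injection is therefore uniform. This proves the guarantee by induction.

*Time and memory.* Each node keeps a log with $O(1)$ words per visit of an item. An entry records the item's identifier, its rounds and ports of arrival and departure, and any match made in step 3. Step 4 replays the relevant part of the log in reverse, with each token in place of its ticket. It needs no more rounds than step 2, and it creates no more visits at any node than step 2 did.

Each level thus at most doubles the time and the number of visits. Since $h=O(1)$, the bounds for one batch of walks show that $\mathrm{Place}(h,x_0)$ takes $\widetilde O(1)$ rounds and $O(\deg v)+\widetilde O(1)$ words at node $v$. The groups of $\mathcal P_h$ are singletons, so every token reaches its specified worker. The logs are then erased.

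Finally, consider an instance with load $y$. Let every token join one of $\lceil2y/x_0\rceil$ batches at random. W.h.p., each worker is the source and the destination of at most $x_0$ tokens in each batch. One call to $\mathrm{Place}(h,x_0)$ per batch delivers all tokens in $\widetilde O(1+y/D)$ rounds. $\square$
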